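# How Small Can the Capacity Exponent Be in Distribution Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known learning rates of stochastic gradient descent (SGD) for distribution regression improve as a capacity exponent $\nu$ decreases. We determine how small $\nu$ can be, for probability measures on $[0,1]^d$ and an arbitrary radial kernel on their mean embeddings. For a Sobolev embedding of order $s$, some $\nu<1$ is possible if and only if the radial profile is of Gevrey class $1+2s/d$ at the origin. At this threshold we construct a kernel whose exponent takes every value between $d/(2s)$ and $1$ as its bandwidth varies. For the Gaussian embedding we find the exponent in closed form. For Gaussian and Cauchy profiles we also determine the subpolynomial part of the effective dimension, where a Hardy–Ramanujan law appears. These results give minimax lower bounds for all estimators, and SGD attains them up to constants.

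## 1 Introduction

Learning rates for kernel least squares depend on the smoothness $r$ of the regression function and on an exponent $\nu\in(0,1]$ that measures the size of the hypothesis space. The excess risk is of order $n^{-2r/(2r+\nu)}$ [4, 5]. The value $\nu=1$ is always admissible. On Euclidean domains, smaller values follow from the smoothness of the kernel.

In distribution regression (DR), each input is a probability measure, seen through a bag of $N$ points. The standard method uses two kernels. An *inner* kernel $G$ embeds the measures in a Hilbert space, and an *outer* kernel $K$, usually radial, compares the embeddings [6]. The rate above has been carried over to DR for ridge regression [1, 8, 20], and by Mücke [16] for tail-averaged SGD. These works take $\nu$ as a hypothesis. Since the inputs range over an infinite-dimensional set, it is not clear which pairs $(G,K)$ permit $\nu<1$.

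The question is forced on us by the analysis in [16]. Its bound on the SGD variance (Appendix C there) assumes that $\operatorname{tr}\hat\Sigma^\nu\le C$ almost surely, where $\hat\Sigma$ is the covariance operator of the sampled bags. When the inputs have full support, the sampled points can land anywhere. The assumption then becomes a property of the two kernels, however simple the law of the inputs may be. So there is a number $\nu_*(G,K)$ below which this analysis cannot go.

**Contributions.** We determine $\nu_*$ for every radial outer kernel, over the two standard families of inner kernels.

For Sobolev (Matérn) inner kernels we find a sharp transition. The exponent is $d/(2s)$ on one side of an explicit threshold and $1$ on the other. At the threshold we bound it from both sides and show that every intermediate value occurs. For the Gaussian inner kernel we obtain an exact formula.

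We then go beyond the exponent for the outer kernels used in practice. For example, with two Gaussian kernels, $d=1$ and $r=1/2$, the minimax excess risk over all laws of the inputs is
$$\frac1n\exp\Big((2\pi+o(1))\sqrt{\tfrac{\log n}{3\log\log n}}\Big),$$
whatever the two bandwidths. In every case the algorithm of [16] attains the minimax risk up to a constant factor.

**Outline.** Section 2 sets up the problem. Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

## 2 The Capacity Problem in Distribution Regression

### 2.1 Radial Kernels on Mean Embeddings

Let $\mathcal X=[0,1]^d$, and let $G$ be a continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_G$. A probability measure $x$ has mean embedding $\mu_x=\int G(u,\cdot)\,dx(u)$. The set $\mathbb M\subset\mathcal H_G$ of all mean embeddings is compact. Our outer kernels are
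$$K(\mu,\mu')=\Phi(\|\mu-\mu'\|^2),\qquad \Phi(u)=\int_{[0,\infty)}e^{-tu}\,d\pi(t),$$
where $\pi\ne\delta_0$ is a probability measure. By Schoenberg's theorem [19], these are all the continuous, nonconstant radial kernels on an infinite-dimensional Hilbert space with $\Phi(0)=1$. We describe $K$ by the tail function
$$H(t)=-\log\pi([t,\infty))\in[0,\infty].$$
The Gaussian outer kernel corresponds to a point mass. The Cauchy profile $(1+u/\sigma^2)^{-1}$ and the inverse multiquadric $(1+u/\sigma^2)^{-1/2}$ have $H(t)\asymp t$. We write $K_\mu=K(\mu,\cdot)\in\mathcal H_K$.

### 2.2 Two-Stage Sampling and SGD

The pairs $(x_j,y_j)$, $j\le n$, are i.i.d. with $|y_j|\le M$. We observe $y_j$ and $N$ independent draws from $x_j$, whose empirical measure has embedding $\hat\mu_j$. Let $\rho$ be the law of $\mu_{x_1}$, let $K_\rho$ be the integral operator of $K$ on $L^2(\rho)$, and let $f^*$ be the regression function. Put $\hat\Sigma=\frac1n\sum_jK_{\hat\mu_j}\otimes K_{\hat\mu_j}$.

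The algorithm of [16] has step size $\eta$, batch size $b$ and an even number $T$ of steps. Starting from $h_0=0$, it computes
$$h_i=h_{i-1}-\frac\eta b\sum_{j\in J_i}\big(h_{i-1}(\hat\mu_j)-y_j\big)K_{\hat\mu_j},\qquad \bar h=\frac2T\sum_{i=T/2+1}^Th_i .$$
Each $J_i$ consists of $b$ indices drawn uniformly with replacement.

Fix $r\ge1/2$ and $R>0$. Let $\mathcal P$ be the class of all laws of $(x,y)$ with $|y|\le M$ and $f^*=K_\rho^rg$ for some $\|g\|_{L^2(\rho)}\le R$. Nothing is assumed about $\rho$. The minimax excess risk is
$$\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f^*\|^2_{L^2(\rho)} .$$
Here the estimators may observe the $x_j$ exactly, so a lower bound on $\mathcal R_n$ holds for every bag size.

### 2.3 The Capacity Exponent

Taking suprema over all probability measures $\rho$ on $\mathbb M$, define
$$\mathcal N_*(\lambda)=\sup_\rho\operatorname{tr}K_\rho(K_\rho+\lambda)^{-1},\qquad Z(p)=\sup_\rho\operatorname{tr}K_\rho^p,\qquad \nu_*=\inf\{p\in(0,1]:Z(p)<\infty\}.$$

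**Proposition 2.1.**

1. We have $\nu_*=\limsup_{\lambda\to0}\log\mathcal N_*(\lambda)/\log(1/\lambda)$. There is a single $\rho$ whose effective dimension has this exponent.
2. Suppose that $x_1$ has full support almost surely. Then $\operatorname{tr}\hat\Sigma^\nu\le C$ holds almost surely, along a sequence with $n,N\to\infty$, if and only if $Z(\nu)\le C$.

**Main goal.** Part 1 concerns the capacity condition in the statements of [16], and part 2 the trace condition in its proof. Both lead to the same question: *what is $\nu_*$?*

## 3 Main Results

We consider two kinds of inner kernel.

**Assumption 3.1 (Sobolev embedding).** $\mathcal H_G=H^s(\mathcal X)$ with equivalent norms, for some $s>d/2$. We set
$$\nu_0=\frac d{2s},\qquad\theta=\frac d{2s+d},\qquad\Upsilon(p)=\frac{1-p}{(p-\nu_0)^{1/(1+\nu_0)}} .$$

**Assumption 3.2 (Gaussian embedding).** $G(u,v)=e^{-\tau|u-v|^2}$ for some $\tau>0$. We set
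$$\Psi(t)=\frac{(\log t)^{d+1}}{2\,(d+1)!\,(\log\log t)^d}.$$

**Theorem 3.3 (Capacity exponent).**

1. Under Assumption 3.1, let $\ell=\liminf_{t\to\infty}H(t)/t^\theta$.
   - If $\ell=0$, then $\nu_*=1$.
   - If $\ell=\infty$, then $\nu_*=\nu_0$.
   - If $0<\ell<\infty$, then $\nu_0<\nu_*<1$ and $c\ell\le\Upsilon(\nu_*)\le C\ell$, where $c,C>0$ depend only on $G$.

   In particular, $\nu_*<1$ if and only if $\Phi$ is infinitely differentiable at $0$ and, for some $A<\infty$,
$$|\Phi^{(j)}(0)|\le\big(A\,j^{1+2s/d}\big)^j\qquad\text{for all }j\ge1. \tag{3.1}$$
2. Under Assumption 3.2, let $\ell=\liminf_{t\to\infty}H(t)/\Psi(t)$. Then
$$\nu_*=\frac1{1+\ell}.$$

The next theorem describes the effective dimension more precisely when $\nu_*$ takes its smallest value.

**Theorem 3.4 (Beyond the exponent).** Let $L=\log(1/\lambda)\to\infty$.

1. Under Assumption 3.1, suppose that $H(t)\asymp t^\delta$ as $t\to\infty$ for some $\delta>\theta$, or that $\pi$ has bounded support, in which case put $\delta=\infty$. Then
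$$\log\big(\lambda^{\nu_0}\mathcal N_*(\lambda)\big)\asymp L^{\chi},\qquad\chi=\frac1{2+\nu_0-\nu_0/\delta}.$$
2. Under Assumption 3.2, suppose that $H(t)\ge t^\delta$ for some $\delta>0$ and all large $t$. Then
$$\log\mathcal N_*(\lambda)\sim c_d\Big(\frac L{\log L}\Big)^{\frac d{d+1}},\qquad c_d=(d+1)\,\zeta(d+1)^{\frac1{d+1}}\Big(1+\frac1d\Big)^{\frac d{d+1}} .$$

To turn these results into rates, let $\hat\mu$ be the embedding of a bag of size $N$ drawn from $x$, and put
$$\Delta_N=\sup_x\Big(\|\mathbb EK_{\hat\mu}-K_{\mu_x}\|+\|\mathbb E\,K_{\hat\mu}\otimes K_{\hat\mu}-K_{\mu_x}\otimes K_{\mu_x}\|_{HS}\Big).$$

**Proposition 3.5 (From capacity to risk).** For $n\ge8$, let $\lambda_n\in(0,1]$ solve $8\mathcal N_*(\lambda)=n\lambda^{2r}$. Then $\mathcal R_n\ge c\lambda_n^{2r}$. Moreover, if
$$\eta\le1,\qquad\eta T=1/\lambda_n,\qquad bT\ge n,\qquad\Delta_N\le\lambda_n^{r+1/2},$$
then $\sup_{\mathcal P}\mathbb E\|\bar h-f^*\|^2_{L^2(\rho)}\le C\lambda_n^{2r}$. The constants depend only on $r,R,M$. Consequently,
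$$\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{2r}{2r+\nu_*}. \tag{3.2}$$
Finally, $\Delta_N\to0$ always. We have $\Delta_N=O(N^{-\alpha/2})$ if $\mu\mapsto K_\mu$ is $\alpha$-Hölder, and $\Delta_N=O(1/N)$ if $\int t^2d\pi<\infty$.

The conditions on $\eta,b,T$ cover one-pass SGD ($b=1$, $T\approx n$), early-stopped mini-batch SGD ($\eta\approx1/4$, $b\approx n/T$) and full-size batches ($b=n$).

### 3.1 Sobolev Case

**Corollary 3.6 (Learning rates, Sobolev embedding).** Suppose Assumption 3.1 holds.

1. If (3.1) fails for every $A$, no estimator has worst-case risk $O(n^{-a})$ with $a>2r/(2r+1)$.
2. For the Gaussian outer kernel, $\mathcal R_n=n^{-\frac{2r}{2r+\nu_0}}\exp\big(\Theta((\log n)^{1/(2+\nu_0)})\big)$.
3. For the Cauchy and inverse multiquadric outer kernels, $\mathcal R_n=n^{-\frac{2r}{2r+\nu_0}}\exp\big(\Theta(\sqrt{\log n})\big)$.

**Example 3.7 (The bandwidth sets the exponent).** Let $\Phi$ be the profile with $H(t)=t^\theta$, and let $K=\Phi(\|\mu-\mu'\|^2/\sigma^2)$. Then $\sigma\mapsto\nu_*$ is a continuous decreasing bijection from $(0,\infty)$ onto $(\nu_0,1)$.

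### 3.2 Gaussian Case

**Corollary 3.8 (Learning rates, Gaussian embedding).** Suppose Assumption 3.2 holds.

1. If $\Phi$ is not infinitely differentiable at $0$, no estimator has worst-case risk $O(n^{-a})$ with $a>2r/(2r+1)$.
2. For the Gaussian, Cauchy and inverse multiquadric outer kernels,
$$\mathcal R_n=\frac1n\exp\bigg((c_d+o(1))\Big(\frac{\log n}{2r\log\log n}\Big)^{\frac d{d+1}}\bigg).$$

## 4 Discussion of Results

**High level comments.** The threshold $t^\theta$ comes from measures with $k$ atoms, each free to move in its own cell of volume $1/k$. Moving one atom changes the embedding by a squared distance of order $k^{-1/\theta}$. The Gaussian component of $K$ with $t=k^{1/\theta}$ resolves all $k$ movements, and so sees $e^{\Theta(k)}$ directions. It enters $K$ with weight about $e^{-H(t)}$. Capacity is therefore decided by comparing $H(t)$ with $t^\theta$. The main work is to prove that no other family of measures does better.

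**Comparison to two-stage results.** The squared rate in [16] is $n^{-2r/(2r+\nu)}$. For inputs with full support, Proposition 2.1 shows that the proof given there is confined to $\nu\ge\nu_*$. By (3.2), no other proof or algorithm improves on this exponent uniformly over the law of the inputs. Conversely, when $\ell=\infty$, SGD has the rates of Theorem 3.3 with no capacity hypothesis.

In [16] the Hölder index $\alpha$ affects only the bag size. For radial kernels it also affects the worst-case rate. If $\alpha=1$ is not admissible, then $\int t\,d\pi=\infty$, and so $\nu_*=1$. This applies to the exponential kernel $e^{-\|\mu-\mu'\|}$ considered in [20].

Proposition 3.5 uses standard tools [4, 11, 17] and is proved here for completeness. Its bound $\Delta_N=O(1/N)$ uses the near-unbiasedness idea of Bachoc et al. [1].

**Comparison to one-stage results.** Janz, Akhavan and Tsybakov [13] give sharp rates for the maximal effective dimension of stationary kernels on a Euclidean cube. Takhanov [21] relates worst-case eigenvalue decay to Kolmogorov widths. Kühn [14] treats covering numbers of Gaussian spaces in finite dimension. In infinite dimension, the closest work we know concerns Gaussian kernels under product measures [10] and widths under holomorphic maps [7]. To our knowledge, the transition in Theorem 3.3 and the asymptotics in Theorem 3.4 are new. Our proofs borrow the adaptive partitions of Birman and Solomyak [3], the majorization of Schur products [2], and the counting of partitions [12] by geometric multiplicities [9].

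**Some remarks on scope.** The rates are worst-case and are proved for $r\ge1/2$. Particular input laws can be easier. We do not claim that our bag sizes are necessary. At the Sobolev threshold, $\Upsilon(\nu_*)$ is determined only up to constant factors.

## References

[1] F. Bachoc, L. Béthune, A. González-Sanz, J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

[2] R. Bapat, V. Sunder. On majorization and Schur products. *Linear Algebra Appl.*, 1985.

[3] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[4] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.

[5] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

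[6] A. Christmann, I. Steinwart. Universal kernels on non-standard input spaces. *NIPS*, 2010.

[7] A. Cohen, R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.

[8] Z. Fang, Z.-C. Guo, D.-X. Zhou. Optimal learning rates for distribution regression. *J. Complexity*, 2020.

[9] B. Fristedt. The structure of random partitions of large integers. *Trans. AMS*, 1993.

[10] M. Gnewuch, M. Hefter, A. Hinrichs, K. Ritter. Countable tensor products of Hermite spaces and spaces of Gaussian kernels. arXiv:2110.05778.

[11] Z.-C. Guo, S.-B. Lin, D.-X. Zhou. Learning theory of distributed spectral algorithms. *Inverse Problems*, 2017.

[12] G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 1918.

[13] D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[14] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity*, 2011.

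[15] Y. Meyer. *Wavelets and Operators*. Cambridge, 1992.

[16] N. Mücke. Stochastic gradient descent meets distribution regression. arXiv:2010.12842.

[17] N. Mücke, G. Neu, L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*, 2019.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

[20] Z. Szabó, B. Sriperumbudur, B. Póczos, A. Gretton. Learning theory for distribution regression. *JMLR*, 2016.

[21] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: First Results

Constants $c,C>0$ may change from line to line. Both inner kernels are characteristic, so we identify $x$ with $\mu_x$.

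For a kernel $A$, the integral operator $A_\rho$ has the same nonzero spectrum as the covariance operator of any feature map of $A$. We write $A\preceq B$ if $B-A$ is positive semidefinite. This order passes to eigenvalues, and it is preserved by products and exponentials of positive semidefinite kernels.

Let $K^t=e^{-t\|\mu-\mu'\|^2}$, and let $Z_t(p)$ be the quantity $Z(p)$ for this kernel. For a bounded measurable map $z$ into a separable Hilbert space, put $K^t[z]=e^{-t\|z(\mu)-z(\mu')\|^2}$. Write $P(\Lambda;j)=e^{-\Lambda}\Lambda^j/j!$ for the Poisson probabilities.

**Lemma A.1.** Let $\varphi(\sigma)=\sigma^p$ with $0<p\le1$, or $\varphi(\sigma)=\sigma/(\sigma+\lambda)$.

1. The functional $\operatorname{tr}\varphi$ is monotone, concave and countably subadditive on positive trace-class operators.
2. If $V$ is a linear contraction, then $\operatorname{tr}\varphi(K^t[Vz]_\rho)\le\operatorname{tr}\varphi(K^t[z]_\rho)$.
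3. If $H(t)<\infty$, then $\operatorname{tr}\varphi(K_\rho)\ge\operatorname{tr}\varphi(e^{-H(t)}K^t_\rho)$.
4. If $z$ takes values in $\ell^2(I)$, then, summing over finitely supported $\mathbf m\in\mathbb N_0^I$,
$$\operatorname{tr}\big(K^t[z]_\rho\big)^p\le\sum_{\mathbf m}\Big(\mathbb E_\rho\prod_{a\in I}P(2tz_a^2;m_a)\Big)^p .$$

*Proof.* (1) By Jensen's inequality, $\operatorname{tr}\varphi(A)$ is the minimum of $\sum_j\varphi(\langle Ae_j,e_j\rangle)$ over orthonormal bases. This gives monotonicity and concavity. For subadditivity, let $U=(A_1^{1/2},A_2^{1/2},\dots)$. Then $UU^*=\sum A_j$, while $U^*U$ has diagonal blocks $A_j$. Use the union of their eigenbases.

(2, 3) Let $B$ be a mixture of kernels $K^u[w]$. With an isonormal Gaussian process $W$ and the random mixing parameter $u$,
$$B(\mu,\mu')=\mathbb E\,e^{i\sqrt{2u}\,W(w(\mu))}e^{-i\sqrt{2u}\,W(w(\mu'))}. \tag{A.1}$$
Hence $(AB)_\rho$ is an average of unitary conjugates of $A_\rho$. Concavity gives $\operatorname{tr}\varphi((AB)_\rho)\ge\operatorname{tr}\varphi(A_\rho)$. For (2), use $K^t[z]=K^t[Vz]\,K^t[(1-V^*V)^{1/2}z]$. For (3), use $K\succeq e^{-H(t)}K^tB$ with $B=e^{H(t)}\int_{[t,\infty)}K^{u-t}d\pi(u)$.

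(4) Expanding $e^{2t\langle z,z'\rangle}$ writes $K^t[z]$ as a sum of rank-one kernels with features $\prod_ae^{-tz_a^2}(\sqrt{2t}\,z_a)^{m_a}/\sqrt{m_a!}$. Apply subadditivity. ∎

**Lemma A.2.** For $0<p\le1$ and every $t$ with $H(t)<\infty$,
$$e^{-pH(t)}Z_t(p)\le Z(p)\le\frac Cp\sum_{j\ge1}e^{-pH(j-1)}Z_j(p).$$

*Proof.* The first inequality is Lemma A.1(3). For $t\in[j-1,j)$ we have $e^{2t\langle\mu,\mu'\rangle}\preceq e^{2j\langle\mu,\mu'\rangle}$. Hence $K^t\preceq u(\mu)u(\mu')K^j$, where
$$u=e^{(j-t)\|\mu\|^2}=\sum_{l\ge0}(j-t)^lv_l,\qquad v_l=\|\mu\|^{2l}/l!\,.$$
By Cauchy–Schwarz, $u\otimes u\preceq\sum_l2^{l+1}v_l\otimes v_l$. Therefore
$$K\preceq\sum_{j\ge1}e^{-H(j-1)}\sum_{l\ge0}2^{l+1}(v_l\otimes v_l)K^j .$$
Multiplication by $v_l\otimes v_l$ enlarges eigenvalues by a factor of at most $\|v_l\|_\infty^2\le C4^{-l}$. Now use subadditivity and $\sum_l2^{-lp}\le C/p$. ∎

*Proof of Proposition 2.1.* (1) Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^p$,
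$$\mathcal N_*(\lambda)\le\lambda^{-p}Z(p). \tag{A.2}$$
Conversely, the $j$-th eigenvalue $\sigma_j$ of any $K_\rho$ satisfies $j/2\le\mathcal N_*(\sigma_j)$. So $\mathcal N_*(\lambda)\le C\lambda^{-q}$ implies $\sigma_j\le C'j^{-1/q}$, and then $Z(p)<\infty$ for $p>q$.

For the last claim, let $\rho_j$ attain half of $\mathcal N_*(2^{-j})$. Take $\rho=\sum_j\rho_j/(j(j+1))$ and use concavity.

(2) The "if" part is immediate. For the converse, the sampled points have full support in $\mathcal X^{nN}$, and $\operatorname{tr}\hat\Sigma^\nu$ is continuous in them. So the bound holds for every configuration. As $n,N\to\infty$, every $\rho$ is a weak limit of uniform measures on $n$ embeddings of $N$-point bags. The covariance operators then converge in norm, and Fatou's lemma gives $\operatorname{tr}K_\rho^\nu\le C$. ∎

## Appendix B: The Sobolev Embedding

Put $\beta=1/\nu_0-1>0$, so that $1/\theta=2+\beta$, and put $\varepsilon=p-\nu_0$. The key estimate is uniform in both $t$ and $p$.

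**Proposition B.1.** We have $Z_t(p)=\infty$ for $t>0$ and $p\le\nu_0$. For $t\ge1$ and $\nu_0<p<1$,
$$c\,\Upsilon(p)\,t^\theta\le\log Z_t(p)\le C\,\Upsilon(p)\,t^\theta,$$
with constants depending only on $G$.

### B.1 The Upper Bound

**(1) Local coordinates.** At each level $l\ge0$, partition $\mathcal X$ into dyadic cubes $Q$ of volume $|Q|=2^{-ld}$. Fix an integer $m>s$. Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $m$ at level $l$, with $\Pi_{-1}=0$.

The Bramble–Hilbert lemma gives $\|g-\Pi_lg\|_{L^2}\le C\min\{\|g\|_{L^2},2^{-lm}|g|_{H^m}\}$. Extend $g\in\mathcal H_G$ to $H^s(\mathbb R^d)$ and split it at frequency $2^l$. This yields
$$\sum_l4^{ls}\|g-\Pi_lg\|_{L^2}^2\le C\int\sum_l4^{ls}\min\{1,(2^{-l}|\omega|)^{2m}\}\,|\hat g(\omega)|^2d\omega\le C\|g\|_G^2 .$$

Let $e_{Q,1},\dots,e_{Q,D}$ be an orthonormal basis of the polynomials on $Q$, so that $|e_{Q,i}|\le C|Q|^{-1/2}\mathbf 1_Q$. For a large constant $C_1$, the map
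$$Ug=\big(C_1^{-1}2^{ls}\langle(\Pi_l-\Pi_{l-1})g,e_{Q,i}\rangle_{L^2}\big)_{Q,i}$$
is a contraction into $\ell^2$. Here $l$ is the level of $Q$. Put $z_{Q,i}(x)=C_12^{-ls}\int e_{Q,i}\,dx$. Since $\Pi_lg\to g$ uniformly, $\mu_x=U^*z(x)$. By Lemma A.1(2), it suffices to bound $\operatorname{tr}(K^t[z]_\rho)^p$. The coordinates satisfy
$$2t\,z_{Q,i}(x)^2\le\Lambda_Q(x):=C_0\,t\,|Q|^\beta x(Q)^2 .$$

**(2) An adaptive partition.** For any $y>0$ and any $x$,
$$\#\{Q:\Lambda_Q(x)>y\}\le C(t/y)^\theta. \tag{B.1}$$
Indeed, put $u=C_0t/y$. There is no such cube if $u\le1$. Otherwise level $l$ contains at most $\min\{2^{ld},u^{1/2}2^{-ld\beta/2}\}$ of them, and these numbers sum to $O(u^\theta)$.

Now fix $y=\varepsilon^{1/\nu_0}/2$ and $k=(t/y)^\theta\ge1$. Call $Q$ *heavy* if $\Lambda_Q(x)>y$, and *light* otherwise. The heavy cubes form a rooted subtree with at most $Ck$ nodes. Applying (B.1) at the thresholds $2^jy$ gives
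$$\sum_{Q\text{ heavy}}\log(1+\Lambda_Q)\le Ck\sum_{j\ge0}(j+1)2^{-j\theta}\le Ck. \tag{B.2}$$

There are at most $e^{Ck}$ such subtrees. By subadditivity, at the cost of a factor $e^{Ck}$, we may assume that the subtree is the same for $\rho$-almost every $x$. The maximal light cubes then partition $\mathcal X$ into $J\le Ck$ *boxes*. For $Q$ inside a box $B$, put
$$v_Q=(|Q|/|B|)^\beta,\qquad\tilde x(Q)=x(Q)/x(B),$$
with $0/0=0$. Then $\Lambda_Q\le y\,v_Q\,\tilde x(Q)^2$.

We apply Lemma A.1(4), treating heavy and light coordinates separately.

**(3) Heavy coordinates.** Markov's inequality gives $P(\Lambda;j)\le C\big((1+\Lambda)/(1+j)\big)^{2/\nu_0}$. By (B.2), the product over heavy coordinates is at most
$$e^{Ck}\prod_{a\text{ heavy}}(1+m_a)^{-2/\nu_0},$$
uniformly in $x$. The $p$-th powers of these bounds sum to at most $e^{Ck}$.

**(4) Light coordinates.** Call a light cube *occupied* if some $m_{Q,i}>0$. Let $\mathcal L$ be the set of minimal occupied cubes. Since $P(\Lambda;j)\le\Lambda^j$ and $\tilde x\le1$, the product over light coordinates is at most
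$$\prod_{Q\in\mathcal L}\tilde x(Q)\ \prod_{Q,i}(yv_Q)^{m_{Q,i}} .$$
Take expectations and $p$-th powers, and sum over the indices with a given $\mathcal L$. Each $Q\in\mathcal L$ contributes a factor
$$(1-(yv_Q)^p)^{-D}-1\le C(yv_Q)^p .$$
Every other occupied cube is an ancestor, within its box, of a member of $\mathcal L$. The ancestors of one cube contribute at most $\prod_{u\ge0}(1-2^{-\nu_0-ud\beta\nu_0})^{-D}\le C$. Thus the light coordinates contribute at most
$$\sum_{h\ge0}\frac1{h!}\sum_{Q_1,\dots,Q_h}\Big(\mathbb E_\rho\prod_{i\le h}\tilde x(Q_i)\Big)^p\prod_{i\le h}C(yv_{Q_i})^p .$$

Fix, for each $i$, the box containing $Q_i$ and the depth $u_i$ of $Q_i$ in that box. There are $\prod_i2^{u_id}$ such tuples, and their expectations sum to at most $1$. By Hölder's inequality, the $p$-th powers of the expectations sum to at most $\prod_i2^{u_id(1-p)}$. Since $\beta p-(1-p)=\varepsilon/\nu_0$, the last display is at most
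$$\exp\Big(CJy^p\sum_{u\ge0}2^{-ud\varepsilon/\nu_0}\Big)\le\exp(CJy^p/\varepsilon)\le e^{Ck}.$$
The final step uses $y^p\le\varepsilon$.

**(5) Conclusion.** We have shown that $\log Z_t(p)\le Ck\le Ct^\theta\varepsilon^{-1/(1+\nu_0)}$. This is the claim for $p\le(1+\nu_0)/2$. For larger $p$, use that $\log Z_t$ is convex and vanishes at $p=1$. ∎

### B.2 The Lower Bound

**Lemma B.2.** Let $t>0$ and $k\in\mathbb N$ satisfy $y:=tk^{-1/\theta}\le1$. There are numbers $\sigma_1\ge\sigma_2\ge\cdots$, with sum $1$ and $\sigma_j\ge c\,y\,j^{-1/\nu_0}$, and a law $\rho$ such that
$$\operatorname{tr}\varphi(K^t_\rho)\ge\sum_{j\in\mathbb N^k}\varphi(\sigma_{j_1}\cdots\sigma_{j_k})$$
for every $\varphi$ as in Lemma A.1.

*Proof.* We use compactly supported orthonormal wavelets of regularity greater than $s$ [15]. For each dyadic cube $Q$, take a wavelet $\psi_Q$ that is a fixed number of levels finer than $Q$ and is supported in its interior, always in the same relative position. The $\psi_Q$ are orthonormal in $L^2$. They satisfy $|\psi_Q|\le C|Q|^{-1/2}$, and the wavelet characterization of $H^s$ gives
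$$\Big\|\sum_Qa_Q\psi_Q\Big\|_G^2\le C_1\sum_Qa_Q^2|Q|^{-1/\nu_0}.$$
By duality, the coordinates $z_Q(\mu_x)=C_1^{-1/2}|Q|^{1/(2\nu_0)}\int\psi_Q\,dx$ define a linear contraction from $\mathcal H_G$ to $\ell^2$.

Choose disjoint dyadic cubes $B_1,\dots,B_k$ of equal volume $v\in(2^{-d}/k,1/k]$. Let the $U_i$ be independent and uniform on $B_i$, and let $x=\frac1k\sum_i\delta_{U_i}$. The blocks $z^{(i)}=(z_Q)_{Q\subset B_i}$ are independent and, up to relabelling, identically distributed. At each level at most one coordinate of a block is nonzero, so
$$\|z^{(i)}\|^2\le Ck^{-2}v^\beta\le Ck^{-1/\theta}.$$

The second-moment matrix of $z^{(i)}$ is diagonal, with entries $C_1^{-1}k^{-2}|Q|^{1/\nu_0}/v$. The $j$-th largest dyadic subcube of $B_i$ has volume at least $2^{-d}v/j$. Hence the $j$-th largest entry is at least $ck^{-1/\theta}j^{-1/\nu_0}$. Now
$$e^{-t\|z-z'\|^2}\succeq2t\,e^{-t\|z\|^2}\langle z,z'\rangle e^{-t\|z'\|^2},\qquad t\|z^{(i)}\|^2\le C .$$
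So the operator of $K^t[z^{(i)}]$ has eigenvalues $\sigma_j\ge cyj^{-1/\nu_0}$, and its trace is $1$. The operator for all $k$ blocks is its $k$-fold tensor power. Apply Lemma A.1(2). ∎

*Proof of the lower bounds in Proposition B.1.* Lemma B.2 gives $Z_t(p)\ge(\sum_j\sigma_j^p)^k$. This is infinite for $p\le\nu_0$.

Let $t\ge1$ and $p>\nu_0$. Given $y_0\in(0,1]$, take $k=\lceil(t/y_0)^\theta\rceil$, so that $2^{-1/\theta}y_0\le y\le y_0$. Fix a large constant $C_2$.

If $\varepsilon\le1/C_2$, choose $y_0=(C_2\varepsilon)^{1/\nu_0}$. Since $\varepsilon^\varepsilon$ is bounded below,
$$\sum_j\sigma_j^p\ge c\,y_0^p/\varepsilon\ge c'C_2\ge e .$$
Thus $\log Z_t(p)\ge k\ge t^\theta(C_2\varepsilon)^{-1/(1+\nu_0)}$.

If $\varepsilon>1/C_2$, choose $y_0=1$. Since $c\le\sigma_2\le1/2$,
$$\sum_j\sigma_j^p\ge1+\sigma_2(2^{1-p}-1)\ge1+c(1-p).$$
Thus $\log Z_t(p)\ge c(1-p)t^\theta$. ∎

### B.3 Main Results for the Sobolev Embedding

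*Proof of Theorem 3.3(1).* Since $\pi\ne\delta_0$, some $t>0$ has $H(t)<\infty$. Lemma A.2 and Proposition B.1 then give $\nu_*\ge\nu_0$. For $\nu_0<p<1$ they also give
$$p\ell<c\Upsilon(p)\ \Longrightarrow\ Z(p)=\infty,\qquad\qquad p\ell>C\Upsilon(p)\ \Longrightarrow\ Z(p)<\infty .$$
The function $\Upsilon$ decreases continuously from $\infty$ to $0$ on $(\nu_0,1)$. This settles $\ell=0$ and $\ell=\infty$, and shows that otherwise $\nu_0<\nu_*<1$. Letting $p\to\nu_*$ from both sides gives $\Upsilon(\nu_*)\asymp\ell$.

It remains to show that $\ell>0$ is equivalent to (3.1). We have $|\Phi^{(j)}(0)|=\int t^jd\pi$, where either side is finite if the other is. If $H(t)\ge at^\theta$ for $t\ge t_0$, then
$$\int t^jd\pi\le t_0^j+a^{-j/\theta}\Gamma(1+j/\theta),$$
which gives (3.1). Conversely, assume (3.1). Markov's inequality with $j=\lfloor(t/(eA))^\theta\rfloor$ gives $H(t)\ge j$, so $\ell>0$. ∎

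*Proof of Example 3.7.* Here $H(t)=\sigma^{2\theta}t^\theta$. The function $E(p)=\limsup_{t\to\infty}t^{-\theta}\log Z_t(p)$ is convex, nonincreasing and comparable to $\Upsilon(p)$. So $E(p)/p$ is a continuous, strictly decreasing bijection from $(\nu_0,1)$ onto $(0,\infty)$. By Lemma A.2, $\nu_*$ is the solution of $E(p)/p=\sigma^{2\theta}$. ∎

*Proof of Theorem 3.4(1).* Lemma A.2 and Proposition B.1 give
$$Z(\nu_0+\varepsilon)\le C\sum_j\exp\big(Cj^\theta\varepsilon^{-1/(1+\nu_0)}-cj^\delta\big)\le\exp(C\varepsilon^{-\kappa}),\qquad\frac1\kappa=(1+\nu_0)\Big(1-\frac\theta\delta\Big).$$
For $\delta=\infty$, the sum is over a fixed finite set and the term $cj^\delta$ is absent. Note that $\chi=\kappa/(1+\kappa)<1$. The upper bound follows from (A.2) with $\varepsilon=L^{-1/(1+\kappa)}$.

For the lower bound, take $k=\lfloor c_1L^\chi\rfloor$ and $t=k^{1/\delta}$. If $\delta=\infty$, take instead a fixed $t>0$ with $H(t)<\infty$. For large $L$ we have $H(t)\le Ck$ and $y=tk^{-1/\theta}\le1$, with $y^{\nu_0}\asymp k^{1-1/\chi}$. Put
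$$Y=\big(e^{L-H(t)}(cy)^k\big)^{\nu_0},$$
so that $\log Y\sim\nu_0L$. By Lemmas A.1(3) and B.2,
$$2\mathcal N_*(\lambda)\ge\#\{j\in\mathbb N^k:j_1\cdots j_k\le Y\}\ge\int_0^{\log Y}\frac{e^vv^{k-1}}{(k-1)!}\,dv\ge\frac{Y(\log Y-1)^{k-1}}{e\,(k-1)!}.$$
The integral is the volume of $\{u\in[1,\infty)^k:\prod u_i\le Y\}$. The right side is at least $\lambda^{-\nu_0}L^{-1}(cLk^{-1/\chi})^k$, with $c$ independent of $c_1$. For small $c_1$ this exceeds $\lambda^{-\nu_0}L^{-1}e^k$. ∎

## Appendix C: The Gaussian Embedding

### C.1 Coordinates and Test Measures

For $a\in\mathbb N_0^d$, let $\phi_a(u)=e^{-\tau|u|^2}(\sqrt{2\tau}\,u)^a/\sqrt{a!}$. Then $G=\sum_a\phi_a\otimes\phi_a$. So $\|\phi_a\|_G\le1$, and the moments $z_a=\int\phi_a\,dx$ are isometric coordinates for $\mu_x$. With $0^0=1$,
$$2tz_a^2\le\Lambda_a:=2t\,(C/|a|)^{|a|}.$$

Let $F(\Lambda)=\sum_j\sup_{\Lambda'\le\Lambda}P(\Lambda';j)^p$. We have $P(\Lambda';j)\le2^{-j}$ for $j\ge2e\Lambda'$, and $P(\Lambda';j)\le(\Lambda')^j$ always. Together with Lemma A.1(4), this gives
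$$Z_t(p)\le\prod_aF(\Lambda_a),\qquad F(\Lambda)\le\frac{C(1+\Lambda)}p,\qquad F(\Lambda)\le\frac1{1-\Lambda^p}\ \text{ for }\Lambda<1. \tag{C.1}$$
In particular, $Z_t(p)<\infty$ for all $p>0$.

**Lemma C.1.** There are $a_0\ge1$ and functions $g_a\in\mathcal H_G$, with $\|g_a\|_G^2\le(C|a|)^{|a|}$, having the following property. For every finite $S\subset\{|a|\ge a_0\}$ and every $\xi\in[0,1]^S$, there is a probability measure $x_\xi$, continuous in $\xi$, with $\int g_a\,dx_\xi=\xi_a$ for all $a\in S$.

*Proof.* Let $p_a$ be the orthonormal tensor Legendre polynomials on $\mathcal X$, and let $w(u)=e^{\tau|u|^2}$. Put $g_a=e^{|a|}p_a/w$. The coefficients of $p_a$ have $\ell^1$ norm at most $C^{|a|}$. Expanding $g_a$ in the $\phi_{a'}$ with $a'\le a$ gives the norm bound.

Let $x_\xi$ have density
$$w\Big(c(\xi)+\sum_{a\in S}e^{-|a|}\xi_ap_a\Big),$$
where $c(\xi)$ normalizes the mass. Since $\|p_a\|_\infty\le(2|a|+1)^{d/2}$, this density is nonnegative when $a_0$ is large. Orthonormality gives the moments. ∎

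### C.2 The Exponent

*Proof of Theorem 3.3(2).* We show that, for fixed $p\in(0,1)$,
$$\log Z_t(p)\sim(1-p)\Psi(t)\qquad(t\to\infty). \tag{C.2}$$
Since $\Psi(t)/\log t\to\infty$, Lemma A.2 then shows that $Z(p)$ is finite if $p\ell>1-p$ and infinite if $p\ell<1-p$. This proves the theorem.

Put $A=\log t/\log\log t$. The number of indices with $|a|=j$ is asymptotic to $j^{d-1}/(d-1)!$. For any constant $C'>0$ and any $L_t\sim\log t$, a Riemann sum therefore gives
$$\frac12\sum_a\big(L_t-|a|\log(C'|a|)\big)_+\sim\frac{A^d\log t}{2(d-1)!}\int_0^1(1-u)u^{d-1}du=\Psi(t). \tag{C.3}$$

*Upper bound.* Cut the range of each $z_a$ with $|a|\le2A$ into intervals of length $(2t)^{-1/2}$. At most $3\max\{1,\sqrt{\Lambda_a}\}$ intervals are needed. By (C.3), the number $J$ of cells satisfies $\log J\le(1+o(1))\Psi(t)$.

Within a cell, translate $z$ so that $2tz_a^2\le1$ for $|a|\le2A$. For $|a|>2A$ and large $t$, we have $\Lambda_a\le e^{-|a|}$. As in (C.1), any law on one cell has $\operatorname{tr}(K^t_\rho)^p\le e^{O(A^d)}$. Since $\sum_{\text{cells}}\rho(\text{cell})^p\le J^{1-p}$, subadditivity gives
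$$Z_t(p)\le J^{1-p}e^{O(A^d)}.$$

*Lower bound.* With the constant $C$ of Lemma C.1, put $\delta_a^2=(C|a|)^{|a|}(\log t)^{d+2}/t$. Let $S=\{a:|a|\ge a_0,\ \delta_a\le1\}$, and let $\xi$ range over the grid in $[0,1]^S$ with steps $\delta_a$. By (C.3), this grid has $J$ points with $\log J\sim\Psi(t)$.

Distinct grid points give $t\|\mu-\mu'\|^2\ge(\log t)^{d+2}\ge\log(2J)$. So the Gram matrix of $K^t$ has off-diagonal entries at most $1/(2J)$, and all its eigenvalues are at least $1/2$. The uniform law on these points gives $Z_t(p)\ge J(2J)^{-p}$. This proves (C.2). ∎

### C.3 The Hardy–Ramanujan Law

*Proof of Theorem 3.4(2).* Write $\zeta=\zeta(d+1)$. As $\omega\to0$, Riemann sums give
$$\sum_a-\log(1-e^{-\omega|a|})\sim\frac\zeta{\omega^d},\qquad\sum_a\frac{|a|}{e^{\omega|a|}-1}\sim\frac{d\zeta}{\omega^{d+1}},\qquad\sum_a\frac{|a|^2e^{\omega|a|}}{(e^{\omega|a|}-1)^2}=O(\omega^{-d-2}). \tag{C.4}$$
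These hold for sums over all $a\neq0$. They also hold for sums over
$$S_\omega=\{a:\ 1/\log(1/\omega)\le\omega|a|\le\log(1/\omega)\}.$$

*Upper bound.* Let $p\to0$ and $\omega=p\log(1/p)$. We may assume $\delta\le1$. Put $B=(d+2)/\delta$.

First let $1\le t\le p^{-B}$, and put $A=1/(p\log^3(1/p))$. In (C.1), the indices with $|a|\le A$ contribute $O(A^d\log(1/p))=o(\omega^{-d})$ to $\log Z_t(p)$. The other indices satisfy $\Lambda_a^p\le e^{-(1-o(1))\omega|a|}$, uniformly in $a$ and $t$. By (C.4),
$$\log Z_t(p)\le(\zeta+o(1))\,\omega^{-d}.$$

Now let $t>p^{-B}$. Use $\Lambda_a\le Cte^{-|a|}$ and split (C.1) at $|a|=2\log(Ct)$. This gives
$$\log Z_t(p)\le C(\log^{d+1}t+p^{-d})=o(pt^\delta).$$
Since $pj^\delta\ge j^{\delta-1/B}$ for $j>p^{-B}$, these terms contribute $O(1)$ to the sum in Lemma A.2. Hence $\log Z(p)\le(\zeta+o(1))\omega^{-d}$.

Put $D=(d+1)L/\log L$ and choose $p$ so that $\omega^{d+1}=d\zeta/D$. Then $\log(1/p)\sim\log L/(d+1)$, so $pL\sim\omega D=d\zeta\omega^{-d}$. By (A.2),
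$$\log\mathcal N_*(\lambda)\le(d+1+o(1))\,\zeta\omega^{-d}\sim c_d(L/\log L)^{d/(d+1)} .$$

*Lower bound.* Fix $t>0$ with $H(t)<\infty$, and fix a small $\epsilon>0$. This time put $D=(1-2\epsilon)(d+1)L/\log L$, again with $\omega^{d+1}=d\zeta/D$. Let $\rho$ be the law of $x_\xi$ for $\xi$ uniform on $[0,1]^{S_\omega}$.

Put $\kappa=\log(C'\omega^{-1}\log(1/\omega))\sim\log L/(d+1)$. For large $C'$, Lemma C.1 gives $\sum_{a\in S_\omega}e^{-\kappa|a|}\|g_a\|_G^2\le2t$. By Cauchy–Schwarz, $2t\langle\mu,\mu'\rangle\succeq\sum_ae^{-\kappa|a|}\xi_a\xi_a'$. Hence
$$K^t\succeq e^{-t\|\mu\|^2}e^{-t\|\mu'\|^2}\prod_{a\in S_\omega}\exp(e^{-\kappa|a|}\xi_a\xi_a').$$

Consider the kernel $e^{w\xi\xi'}$ on $[0,1]$, with $w\le1$. A polynomial $q=\sum_{i\le j}q_i\xi^i$ has squared norm
$$\sum_iq_i^2\,i!\,w^{-i}\le(Cj/w)^j\|q\|_{L^2}^2$$
in its Hilbert space. By the max–min principle, the $(j+1)$-th eigenvalue is at least $(w/(Cj))^j$.

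For $\mathbf m\in\mathbb N_0^{S_\omega}$, put $W(\mathbf m)=\sum_a|a|m_a$. Taking tensor products, $K^t_\rho$ has one eigenvalue for each $\mathbf m$, of size at least
$$e^{-2t-\kappa W(\mathbf m)}\prod_a(Cm_a)^{-m_a}.$$
If $W\le(1+\epsilon)D$, then $\sum_am_a\le2D\omega\log(1/\omega)$, so the last product is $e^{-o(L)}$. For large $L$, the eigenvalue therefore exceeds $e^{H(t)}\lambda$.

To count these indices, draw $\mathbf m$ with probability $e^{-\omega W(\mathbf m)}/\Xi$. Its entries are independent geometric variables. By (C.4),
$$\log\Xi\sim\zeta\omega^{-d},\qquad\mathbb EW\sim D,\qquad\operatorname{Var}W=o(D^2).$$
So the event $|W-D|\le\epsilon D$ has probability at least $1/2$. It therefore contains at least $\frac12\Xi e^{(1-\epsilon)\omega D}$ indices. By Lemma A.1(3),
$$\log\mathcal N_*(\lambda)\ge\big(1+(1-\epsilon)d-o(1)\big)\zeta\omega^{-d}.$$
Let $\epsilon\to0$. ∎

## Appendix D: Results for Tail-Averaged SGD

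We prove Proposition 3.5. The function $\mathcal N_*(\lambda)$ is nonincreasing and $\lambda\mathcal N_*(\lambda)$ is nondecreasing, so $\mathcal N_*$ is continuous. Also $\mathcal N_*(1)\le1$, and $\mathcal N_*(\lambda)\ge1/2$ for $\lambda\le1$. Hence $\lambda=\lambda_n$ is well defined, and
$$\mathcal N_*(\lambda)/n=\lambda^{2r}/8,\qquad1/n\le\lambda^{2r}/4. \tag{D.1}$$

### D.1 The Minimax Lower Bound

We first find a law with at least $\mathcal N_*(\lambda)/16$ eigenvalues of size at least $\lambda/2$. If $\mathcal N_*(\lambda)<4$, a point mass suffices.

Otherwise let $m=\lfloor\mathcal N_*(\lambda)/4\rfloor$, and take $\rho$ with effective dimension at least $2m$. Its eigenvalues satisfy $\sum_{j\ge m}\sigma_j\ge m\lambda$. By Ky Fan's principle, for every subspace of $\mathcal H_K$ of dimension less than $m$, some $K_\mu$ has squared distance at least $m\lambda$ from it.

Choose $\mu_1,\dots,\mu_m\in\mathbb M$ to maximize the determinant of the Gram matrix $\Gamma$. By maximality, each $K_{\mu_i}$ has squared distance at least $m\lambda$ from the span of the others. Thus $(\Gamma^{-1})_{ii}\le1/(m\lambda)$ and $\operatorname{tr}(\Gamma/m)^{-1}\le m/\lambda$. At least $m/2$ eigenvalues of $\Gamma/m$ are therefore at least $\lambda/2$. The uniform law on these points is the required one.

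Let $e_1,\dots,e_J$ be the corresponding orthonormal eigenfunctions, so that $J\ge n\lambda^{2r}/128$. For $\xi\in\{\pm1\}^J$, put
$$f_\xi=a\sum_j\xi_je_j,\qquad Ja^2=c_0^2(\lambda/2)^{2r},\qquad c_0=\min\{R,M/32\}.$$
Then $f_\xi$ satisfies the source condition, and $\|f_\xi\|_\infty\le\|f_\xi\|_K\le c_0$. Let $y=\pm M$ have conditional mean $f_\xi$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the samples is at most $\frac{16}3na^2/M^2\le\frac13$. Assouad's lemma [22, Chapter 2] gives $\mathcal R_n\ge cJa^2\ge c'\lambda^{2r}$. ∎

### D.2 The Upper Bound

Let $\Sigma=\mathbb E\,K_\mu\otimes K_\mu$, $\bar\Sigma=\mathbb E\hat\Sigma$ and $\hat g=\frac1n\sum_jy_jK_{\hat\mu_j}$. Write $f^*=\Sigma^{r-1/2}w$ with $\|w\|_K\le R$. Put
$$A=\Sigma+\lambda,\qquad B=\hat\Sigma+\lambda,\qquad\Xi=\lambda^{-1/2}\|A^{-1/2}(\Sigma-\hat\Sigma)\|,\qquad V=\|A^{-1/2}(\hat g-\hat\Sigma f^*)\| .$$

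**(1) Concentration.** Both $\bar\Sigma$ and $\hat\Sigma$ are covariance operators of laws on $\mathbb M$, so their effective dimensions are at most $\mathcal N_*(\lambda)$. Since $\|\bar\Sigma-\Sigma\|\le\Delta_N\le\lambda$, we get $\operatorname{tr}A^{-1}\bar\Sigma\le2\mathcal N_*(\lambda)$. Since $\mathbb E[yK_\mu]=\Sigma f^*$, we also have $\|\mathbb E(\hat g-\hat\Sigma f^*)\|\le(M+R)\Delta_N$.

We use Rosenthal's inequality in Hilbert space [18]. It states that the centered mean of $n$ i.i.d. vectors, bounded by $b_0$ and with second moment at most $v^2$, has $L^8$ norm at most $C(v/\sqrt n+b_0/n)$. With (D.1), this gives
$$\|\Xi\|_{L^8}\le C,\qquad\|V\|_{L^8}\le C\lambda^r,\qquad\big\|\,\|\Sigma-\hat\Sigma\|_{HS}\big\|_{L^8}\le C\lambda^r. \tag{D.2}$$

For any $f$,
$$\|A^{1/2}f\|^2\le\|B^{1/2}f\|^2+\Xi\,\|A^{1/2}f\|\,\|B^{1/2}f\|.$$
Hence $\|A^{1/2}B^{-1/2}\|\le1+\Xi$. Writing $B^{-1}A=1+B^{-1}(\Sigma-\hat\Sigma)$ then gives $\|B^{-1}A\|\le(1+\Xi)^2$.

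**(2) Gradient descent.** Given the data, the mean of $h_i$ is $f_i=q_i(\hat\Sigma)\hat g$, where $1-\sigma q_i(\sigma)=(1-\eta\sigma)^i$. Let $\bar f$ and $q$ be the tail averages, and put $\varrho(\sigma)=1-\sigma q(\sigma)$. On $[0,1]$ we have $(\sigma+\lambda)q_i(\sigma)\le2$ and $0\le\varrho(\sigma)\le e^{-\sigma/(2\lambda)}$. We decompose
$$\bar f-f^*=q(\hat\Sigma)(\hat g-\hat\Sigma f^*)-\varrho(\hat\Sigma)\Sigma^{a}w,\qquad a=r-\tfrac12 .$$
After applying $B^{1/2}$, the first term has norm at most $2(1+\Xi)V$.

For the second term, if $a\le1$, use the Cordes inequality $\|B^{-a}A^a\|\le\|B^{-1}A\|^a$. If $a>1$, use $\|\Sigma^a-\hat\Sigma^a\|_{HS}\le a\|\Sigma-\hat\Sigma\|_{HS}$. In both cases,
$$\|\Sigma^{1/2}(\bar f-f^*)\|\le C(1+\Xi)^3\big(\lambda^r+V+\|\Sigma-\hat\Sigma\|_{HS}\big).$$
By (D.2), the second moment of the left side is at most $C\lambda^{2r}$. The same filter bounds give
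$$F:=\max_{i\le T}\|f_i\|\le R+2(1+\Xi)V/\sqrt\lambda .$$

**(3) SGD variance.** Let $\mathbb E'$ denote expectation given the data, and put $Q=\max_{i\le T}\mathbb E'(M+\|h_i\|)^2<\infty$. The errors $e_i=h_i-f_i$ satisfy
$$e_i=(1-\eta\hat\Sigma)e_{i-1}+\eta\zeta_i,$$
where the $\zeta_i$ are martingale differences with $\mathbb E'\zeta_i\otimes\zeta_i\preceq(Q/b)\hat\Sigma$. We have
$$\sum_{u<T}\sigma(1-\eta\sigma)^{2u}\le\min\{T\sigma,1/\eta\}\le\frac2\eta\,\frac\sigma{\sigma+\lambda}.$$
Therefore
$$\mathbb E'\|e_i\|^2\le\frac{2\eta Q}b\,\mathcal N_*(\lambda)\le\frac{2Q\,\mathcal N_*(\lambda)}{n\lambda}\le\frac Q4 .$$
It follows that $Q\le2(M+F)^2+Q/2$, that is, $Q\le4(M+F)^2$.

Finally, $\bar h-\bar f=\sum_{i\le T}W_i(\hat\Sigma)\zeta_i$, with
$$0\le W_i(\sigma)\le\min\Big\{\eta,\frac2{T\sigma}\Big\}\le\frac3{T(\sigma+\lambda)}.$$
Hence
$$\mathbb E'\|\Sigma^{1/2}(\bar h-\bar f)\|^2\le(1+\Xi)^2\,\frac{9Q\,\mathcal N_*(\lambda)}{bT}\le C(1+\Xi)^2(M+F)^2\lambda^{2r}.$$
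Taking expectations and using (D.2) proves the upper bound. ∎

### D.3 Bag Sizes and Learning Rates

Put $\xi=\hat\mu-\mu_x$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le C/N$. Uniform continuity of $\mu\mapsto K_\mu$ gives $\Delta_N\to0$, and Hölder continuity gives $\Delta_N=O(N^{-\alpha/2})$.

If $\int t^2d\pi<\infty$, represent $K_\mu$ isometrically by $e^{i\sqrt{2t}\,W(\mu)}$, as in (A.1). The term linear in $\xi$ has mean zero, and $|e^{iv}-1-iv|\le v^2/2$. So
$$\|\mathbb EK_{\hat\mu}-K_{\mu_x}\|\le\Big(3\int t^2d\pi\Big)^{1/2}\mathbb E\|\xi\|^2=O(1/N).$$
The same argument applies to $K_\mu\otimes K_\mu$. This is a feature map of $K^2$, whose mixing measure is $\pi*\pi$.

We have now shown that $\mathcal R_n\asymp\lambda_n^{2r}\asymp\mathcal N_*(\lambda_n)/n$. Also,
$$\log n=2r\log(1/\lambda_n)+\log\mathcal N_*(\lambda_n)+\log8,$$
and $\lambda_{n+1}/\lambda_n\to1$. Together with Proposition 2.1(1), this gives (3.2).

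Part 1 of Corollary 3.6 follows from (3.2) and Theorem 3.3. So does part 1 of Corollary 3.8, because an infinite moment of $\pi$ forces $\liminf_{t\to\infty} H(t)/\log t<\infty$, and hence $\ell=0$. The remaining parts follow by inserting Theorem 3.4 into the last display. ∎
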